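\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{lem}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\K}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathscr A}
\newcommand{\bD}{\mathbf D}
\newcommand{\mm}{\mathbf m}
\newcommand{\Phib}{\boldsymbol\Phi}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[GREM--TAP free energies at unbounded depth]{On the GREM approximation of TAP free energies at unbounded depth: Parisi principle and Airy correction}
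\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean field spin glasses, random energy models, Parisi formula, finite size corrections}

\begin{abstract}
We prove a Parisi formula for the GREM approximation of TAP free energies which needs neither concavity nor boundedness of the Hamiltonian. It holds at volume $N$ with an error $O(N^{-1/2}\log^2N)$, uniformly in the number of levels. For Gaussian fields, a concave nonlinearity and a continuum of levels, we also find the next term of the free energy: it is $N^{-2/3}$ times an explicit functional of the Parisi order parameter.
\end{abstract}
\maketitle

\section{Introduction}

Derrida's Random Energy Model (REM) \cite{D} and its hierarchical version, the GREM \cite{Dgrem}, are among the few spin glasses in which replica symmetry breaking can be derived by counting configurations. Bolthausen and Kistler \cite{BK1,BK2} showed that counting also leads to a formula of Parisi type when the energy is a linear functional of the empirical measure of $N$ independent GREM fields. A nonhierarchical variant is treated in \cite{NHP}.

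Kistler, Schmidt and Sebastiani \cite{KSS} connected such models with the Sherrington--Kirkpatrick (SK) model, in the following way. Take a solution of the Thouless--Anderson--Palmer (TAP) equations $m_i=\tanh(h+\beta h_i)$, where the $h_i$ are the Onsager-corrected local fields \cite{TAP}. Its TAP free energy per spin depends only on the empirical measure $\nu$ of these fields. It equals $\Phi_{\rm SK}(\int\varphi_{\rm SK}\,d\nu)+\int f_{\rm SK}\,d\nu$, where
\begin{equation}\label{SK}
\begin{gathered}
\Phi_{\rm SK}(q)=\tfrac{\beta^2}{4}(1-q^2),\qquad \varphi_{\rm SK}(x)=\tanh^2(h+\beta x),\\
f_{\rm SK}(x)=\log\cosh(h+\beta x)-\tfrac\beta2x\tanh(h+\beta x).
\end{gathered}
\end{equation}
In \cite{KSS} the fields of different solutions are replaced by independent variables. Sebastiani and Schmidt \cite{SS} replace them by GREM fields with $n$ levels. Their main result, \cite[Theorem 2.2]{SS}, is a Parisi formula for the limiting free energy of the functional $\Phi(\int\varphi\,d\nu)+\int f\,d\nu$ when $n$ is fixed, $\Phi''<0$, and $\varphi,f$ are bounded real functions.

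With $n$ fixed, only finitely many steps of replica symmetry breaking can occur. Boundedness, moreover, excludes $f_{\rm SK}$, which grows like $\beta|x|/2$. We improve on \cite[Theorem 2.2]{SS} in two ways.

First, Theorem \ref{T1} removes these restrictions. The nonlinearity is any Lipschitz function of finitely many observables, one exponential moment replaces boundedness, and the depth is arbitrary, up to binary trees with a number of levels proportional to $N$. The formula holds at finite volume, with a uniform error bound which is optimal up to logarithms.

Second, we go past the leading order. For Gaussian fields and concave $\Phi$, let the tree have about $e^{N\Gamma(t)}$ branches when a fraction $t$ of the variance has been spent. The limit is then the minimum of a functional $\cP$ built from the Parisi equation. If $m$ is the minimizing order parameter, Theorem \ref{T2} states that
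\[
f_N=\min\cP-\frac{2.338\ldots}{N^{2/3}}\int_0^1\frac{\Gamma'(t)^{1/3}\,m'(t)^{2/3}}{m(t)^{5/3}}\,dt+o(N^{-2/3})
\]
in probability. For the data \eqref{SK}, every order parameter with $m(0)>0$ is produced by some tree. The coefficient of $N^{-2/3}$ is nonzero exactly when $dm$ has an absolutely continuous part.

\begin{rem}
For $\Phi=0$ and $f(x)=\beta x$ the energy is a time-inhomogeneous branching random walk, namely the continuous REM of Bovier and Kurkova \cite{BoKu}. For the maximum of such processes, a correction of order $N^{1/3}$ was discovered by Fang and Zeitouni \cite{FZ}. Its Airy coefficient was found by Nolen, Roquejoffre and Ryzhik \cite{NRR}, Maillard and Zeitouni \cite{MZ} and Mallein \cite{M}; see \cite{X} for recent related work. Our coefficient has the form of \cite[(1.11)]{M}, and we take from \cite{MZ,M} the barrier argument and the integration by parts that produces the Airy operator.

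Those results concern sums of independent increments. Here the drift and the variance of the energy along a branch depend on the current empirical measure. The drift typically fluctuates by $N^{1/2}$, far more than the width $N^{1/3}$ of the relevant tubes. On events of probability $e^{-cN^{1/3}}$, the Taylor remainder of $\Phi$ can be as large as the term we want to compute. Lemmas \ref{L:FK} and \ref{L:red} show that neither effect changes the coefficient.
\end{rem}

Section \ref{S2} contains the statements. Section \ref{S3} proves the Parisi principle, Section \ref{S4} treats its continuum version, and the last two sections establish the correction.

\section{Definitions and results}\label{S2}

Fix integers $N\ge2$, $n\ge1$ and $b_1,\dots,b_n\ge2$. Configurations are the leaves $\alpha=(\alpha_1,\dots,\alpha_n)$, $1\le\alpha_k\le b_k$, of a tree. Put
\[
M_k:=b_1\cdots b_k,\qquad \Gamma_k:=N^{-1}\log M_k,\qquad M_0:=1,\quad\Gamma_0:=0 .
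\]
Let $\mu=\bigotimes_{k\le n}\mu_k$ be a probability measure on a product $S$ of Polish spaces. For $i\le N$ set $X_{\alpha,i}:=(X^{(k)}_{\alpha_1,\dots,\alpha_k,i})_{k\le n}$, where the variables $X^{(k)}_{\alpha_1,\dots,\alpha_k,i}$ are independent with laws $\mu_k$. Given measurable $\varphi:S\to\R^d$, $f:S\to\R$ and $\Phi:\R^d\to\R$, define
\[
\Phib[\nu]:=\Phi\Big(\int\varphi\,d\nu\Big)+\int f\,d\nu,\qquad L_{N,\alpha}:=\frac1N\sum_{i=1}^N\delta_{X_{\alpha,i}},
\]
\[
Z_N:=\sum_\alpha e^{N\Phib[L_{N,\alpha}]},\qquad f_N:=\frac1N\log Z_N .
\]
We assume that, for some positive $L,K,\Theta$,
\begin{equation}\label{hyp}
\Phi\text{ is $L$-Lipschitz},\qquad \int e^{4w}d\mu\le K\ \text{ for }w:=|f|+L|\varphi|,\qquad M_n\le2^{\Theta N}.
\end{equation}
Write $H_k(\nu):=H(\nu^{(k)}\mid\mu^{(k)})$ for the relative entropy of the marginals on the first $k$ coordinates, and $H_0:=0$. The Boltzmann--Gibbs value is
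\[
F:=\sup_{\nu\in\K}\big\{\Phib[\nu]+\Gamma_n-H_n(\nu)\big\},\qquad \K:=\{\nu:\ H_k(\nu)\le\Gamma_k\ \text{for all }k\}.
\]
Let $\Delta:=\{\mm:0<m_1\le\dots\le m_n\le1\}$. For $|\psi|\le w$ and $\mm\in\Delta$ set
\begin{equation}\label{rec}
P_n:=\psi,\qquad P_{k-1}:=\frac1{m_k}\log\int e^{m_kP_k}\,\mu_k(dx_k),\qquad
\Pi(\psi,\mm):=P_0+\sum_{k=1}^n\frac{\Gamma_k-\Gamma_{k-1}}{m_k}.
\end{equation}

\begin{teor}[Parisi principle at any depth]\label{T1}
Assume \eqref{hyp}. Then
\begin{equation}\label{maxmin}
F=\max_{q\in\R^d}\ \min_{|\lambda|\le L,\ \mm\in\Delta}\big\{\Phi(q)-\lambda\cdot q+\Pi(f+\lambda\cdot\varphi,\mm)\big\}.
\end{equation}
If $\Phi$ is concave and differentiable, then also
\begin{equation}\label{minmin}
F=\min_{q\in\R^d,\ \mm\in\Delta}\big\{\Phi(q)-q\cdot\nabla\Phi(q)+\Pi(f+\nabla\Phi(q)\cdot\varphi,\mm)\big\}.
\end{equation}
With or without concavity, there is $C=C(d,K,\Theta)$ such that
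\begin{equation}\label{rate}
\PP\Big(|f_N-F|>C\,\frac{\log^2N}{\sqrt N}\Big)\le\frac C{N^2}.
\end{equation}
\end{teor}

\begin{rem}
The minimum in \eqref{minmin} is attained at the mean $q$ of $\varphi$ under the optimal measure. Theorem 2.2 of \cite{SS} is therefore the case $d=1$, $b_k=2^{\gamma_k\Theta N}$ of \eqref{minmin}, after $\Phi$ is continued affinely outside $[\inf\varphi,\sup\varphi]$. For comparison, max--min formulas also arise from the self-overlap of soft spins \cite{MP}.

In \eqref{rate} all the data may depend on $N$. The exponent $1/2$ cannot be increased. Indeed, for $n=1$, $b_1=2$, $\Phi=0$, $f(x)=x$ and standard Gaussian fields, $\sqrt Nf_N$ converges in law to the maximum of two independent Gaussians.
\end{rem}

We now pass to a continuum of levels. Let $0=t_0<\dots<t_n=1$. The numbers $n$, $t_k$ and $b_k$ may depend on $N$, and we make the following assumption.

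\begin{itemize}
\item[(G)] The law $\mu_k$ is centered Gaussian with variance $t_k-t_{k-1}$. The observables are $\varphi(x_1+\dots+x_n)$ and $f(x_1+\dots+x_n)$, for fixed smooth functions $\varphi,f$ on $\R$ whose derivatives of each positive order are bounded. The function $\Phi$ is fixed, concave and $C^2$, with bounded first and second derivatives.
\end{itemize}

This covers \eqref{SK}, since the values of $\Phi_{\rm SK}$ outside $[0,1]$ play no role and can be modified.

A \emph{profile} is a continuous nondecreasing function $\Gamma$ on $[0,1]$ with $\Gamma(0)=0<\Gamma(1)$. We say that the trees \emph{follow} $\Gamma$ if
\begin{equation}\label{follow}
\max_{k\le n}\ \sup_{t_{k-1}\le t\le t_k}|\Gamma_k-\Gamma(t)|=o(N^{-2/3}).
\end{equation}
Every profile is followed by binary trees: take $n=\lfloor N\Gamma(1)/\log2\rfloor$, and choose $t_k$ with $N\Gamma(t_k)=k\log2$ for $0<k<n$.

Let $\cM$ be the set of nondecreasing right-continuous functions $m:[0,1]\to(0,1]$ with $m(1)=1$. We write $dm$ for the Stieltjes measure on $(0,1]$, and $m'$, $\Gamma'$ for the almost everywhere derivatives. For $(q,m)\in\R^d\times\cM$, let $\Psi$ be the solution with bounded gradient of the Parisi equation
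\begin{equation}\label{PDE}
\partial_t\Psi+\tfrac12\big(\Psi_{xx}+m(t)\Psi_x^2\big)=0,\qquad\Psi(1,\cdot)=\psi_q:=f+\nabla\Phi(q)\cdot\varphi,
\end{equation}
and put
\[
\cP(q,m):=\Phi(q)-q\cdot\nabla\Phi(q)+\Psi(0,0)+\int_0^1\frac{d\Gamma(t)}{m(t)}.
\]
With $W$ a Brownian motion and $X_0=0$, define
\begin{equation}\label{diff}
dX_t=m(t)\Psi_x(t,X_t)\,dt+dW_t,\qquad v(t):=\sE\,\Psi_x(t,X_t)^2,\qquad H(t):=\frac12\int_0^tm^2v\,ds.
\end{equation}
We call $(q,m)$ a \emph{Parisi pair} for $\Gamma$ if
\begin{equation}\label{pair}
q=\sE\,\varphi(X_1),\qquad H\le\Gamma,\qquad\int(\Gamma-H)\,dm=0 .
\end{equation}

\begin{prop}\label{P}
Assume {\rm(G)}. If $\Gamma(t)\ge ct$ for some $c>0$, a Parisi pair exists. For any profile, every Parisi pair $(q,m)$ minimizes $\cP$ on $\R^d\times\cM$, and every other minimizer $(\tilde q,\tilde m)$ satisfies $\tilde m=m$ almost everywhere on $\{v>0\}$.
\end{prop}

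\begin{teor}[Airy correction]\label{T2}
Assume {\rm(G)}. Let the trees follow a profile $\Gamma$ which has a Parisi pair $(q,m)$, for instance any profile with $\Gamma(t)\ge ct$. Then, in probability,
\begin{equation}\label{airy}
\lim_{N\to\infty}N^{2/3}\big(\min\cP-f_N\big)=\cA:=\mathsf a\int_0^1\frac{\Gamma'(t)^{1/3}\,m'(t)^{2/3}}{m(t)^{5/3}}\,dt,
\end{equation}
where $-\mathsf a=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.
\end{teor}

No regularity of $m$ is assumed, which matters because $m$ is defined only implicitly. For the TAP functional we obtain the following picture.

\begin{cor}\label{C}
Consider the data \eqref{SK}, with $\beta>0$ and $h\in\R$.
\begin{itemize}
\item[$i)$] If $(q,m)$ is a Parisi pair, then $m$ is the only minimizing order parameter, and $\cA>0$ if and only if $dm$ has a nonzero absolutely continuous part.
\item[$ii)$] Every $m\in\cM$ belongs to a Parisi pair of some profile. In particular, full replica symmetry breaking and $\cA>0$ occur on binary trees.
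\item[$iii)$] If $\Gamma(t)\ge t\Gamma(1)$ for all $t$, then $m$ is constant on $[0,1)$, and $\min\cP$ is the free energy of the REM approximation with $e^{N\Gamma(1)}$ configurations.
\end{itemize}
\end{cor}

These are statements about the hierarchical approximation. We make no claim about finite size corrections in the SK model itself.

\section{The Parisi principle: proof of Theorem \ref{T1}}\label{S3}

In this section, constants $C,c$ depend only on $d,K,\Theta$. We write $\sE$ for integration against $\mu$, and $\sE_k$ for conditioning on the first $k$ coordinates. Put $m_0:=0$, $m_{n+1}:=1$ and
\[
\theta_k:=1/m_k-1/m_{k+1},\qquad 1\le k\le n.
\]
The map $\mm\mapsto\theta$ is a bijection from $\Delta$ onto $[0,\infty)^n$. As in \cite{BK2,SS}, the recursion \eqref{rec} defines a probability measure $G=G^{\psi,\mm}$ whose marginals have densities
\[
D_k:=\frac{dG^{(k)}}{d\mu^{(k)}}=\exp\sum_{j\le k}m_j(P_j-P_{j-1}).
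\]
Uniformity in the depth comes from the following bounds.

\begin{lem}\label{L:bounds}
Let $|\psi|\le w$, $\mm\in\Delta$ and $0<\eta\le1$. Then $|P_k|\le w_k:=\log\sE_ke^w$, and
\begin{equation}\label{bounds}
\sE\,e^{2|\log D_k|}\le K,\qquad H_k(G)\le Km_k^2,\qquad \Pi(\psi,\mm\vee\eta)\le\Pi(\psi,\mm)+C\eta .
\end{equation}
\end{lem}

\begin{proof}
Jensen's inequality gives $\sE_{k-1}P_k\le P_{k-1}\le\log\sE_{k-1}e^{P_k}$. Hence $|P_k|\le w_k$ and $\sE e^{4|P_k|}\le K$. Summing by parts, $\log D_k=m_k\xi_k$ with
\[
\xi_k=P_k-\sum_{j=0}^{k-1}\frac{m_{j+1}-m_j}{m_k}P_j .
\]
Thus $2|\xi_k|$ is at most a convex combination of the $4|P_j|$, and $\sE e^{2|\xi_k|}\le K$. This gives the first bound. It also gives the second, since
\[
H_k(G)\le\sE(D_k-1)^2\le m_k^2\,\sE(e^{|\xi_k|}-1)^2 .
\]
For the third, we may assume $m_1<\eta$. Let $k$ be the last index with $m_k<\eta$. Passing to $\mm\vee\eta$ leaves $P_k$ unchanged and replaces $P_0$ by $\eta^{-1}\log\sE e^{\eta P_k}\le\sE P_k+C\eta\le P_0+C\eta$. The sum in the definition of $\Pi$ does not increase.
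\end{proof}

\begin{proof}[Proof of \eqref{maxmin} and \eqref{minmin}]
Here $0<\Gamma_1\le\dots\le\Gamma_n$ may be arbitrary real numbers. If $H_n(\nu)<\infty$, the entropy inequality shows that all the $P_k$ are $\nu$-integrable and that $4\int w\,d\nu\le H_n(\nu)+\log K$. The numbers $h_k:=H(\nu^{(k)}\mid G^{(k)})=H_k(\nu)-\int\log D_k\,d\nu$ are nondecreasing, with $h_0=0$. Therefore
\[
P_0-\int\psi\,d\nu+\sum_k\frac{H_k(\nu)-H_{k-1}(\nu)}{m_k}=\sum_k\frac{h_k-h_{k-1}}{m_k}\ge h_n .
\]
Summation by parts turns this into
\begin{equation}\label{lagr}
\Pi(\psi,\mm)=\max_{\nu:\,H_n(\nu)<\infty}\Big\{\int\psi\,d\nu+\Gamma_n-H_n(\nu)+\sum_k\theta_k\big(\Gamma_k-H_k(\nu)\big)\Big\},
\end{equation}
and $G$ is the only maximizer.

Fix $q$ and write $\psi^\lambda:=f+\lambda\cdot\varphi$. By \eqref{lagr}, $\Pi(\psi^\lambda,\mm)-\lambda\cdot q$ is a lower semicontinuous convex function of $(\lambda,\theta)$ on $\{|\lambda|\le L\}\times[0,\infty)^n$. The choice $\nu=\mu$ shows that it is coercive, so it has a minimizer. The vector
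\[
\Big(\int\varphi\,dG-q,\ \big(\Gamma_k-H_k(G)\big)_{k\le n}\Big)
\]
is a subgradient. It is continuous in $(\lambda,\theta)$ by dominated convergence, since $|\log D_k|\le2\max_jw_j$. Along a segment issuing from a minimizer, its scalar product with the direction of the segment is nonnegative. By continuity the same holds at the minimizer, where consequently
\begin{equation}\label{KKT}
G\in\K,\qquad\theta_k\big(\Gamma_k-H_k(G)\big)=0\quad\text{for all }k,
\end{equation}
and $\lambda\cdot(\int\varphi\,dG-q)=-L|\int\varphi\,dG-q|$. The inner minimum $F(q)$ in \eqref{maxmin} therefore satisfies
\begin{equation}\label{Fq}
\begin{aligned}
F(q)&=\Phi(q)-L\Big|\int\varphi\,dG-q\Big|+\int f\,dG+\Gamma_n-H_n(G)\\
&\le\Phib[G]+\Gamma_n-H_n(G)\le F.
\end{aligned}
\end{equation}
Conversely, \eqref{lagr} gives $F(\int\varphi\,d\nu)\ge\Phib[\nu]+\Gamma_n-H_n(\nu)$ for all $\nu\in\K$. These means of $\varphi$ form a bounded set, and $F(\cdot)$ is continuous. This proves \eqref{maxmin}. By \eqref{Fq}, the supremum defining $F$ is attained at some $\nu^*$.

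The special case $\Phi=0$, $\varphi=0$ reads
\begin{equation}\label{lin}
p(\psi):=\min_\mm\Pi(\psi,\mm)=\max_{\nu\in\K}\Big\{\int\psi\,d\nu+\Gamma_n-H_n(\nu)\Big\}.
\end{equation}
By \eqref{lagr}, the only maximizer is $G^{\psi,\mm}$, with $\mm$ any minimizer.

Now let $\Phi$ be concave and differentiable, and let $q=\int\varphi\,d\nu^*$. Compare $\nu^*$ with $(1-s)\nu^*+s\nu$ for $\nu\in\K$, use the convexity of the entropy, and let $s\downarrow0$. This shows that $\nu^*$ solves \eqref{lin} for $\psi=f+\nabla\Phi(q)\cdot\varphi$. Thus there is a pair $(q,\mm)$ such that
\begin{equation}\label{dpair}
G=G^{f+\nabla\Phi(q)\cdot\varphi,\mm}\quad\text{satisfies \eqref{KKT} and}\quad q=\int\varphi\,dG.
\end{equation}
At this pair the expression in \eqref{minmin} equals $F$. At every other pair it is at least $F$, by \eqref{lin} and because $\Phi$ lies below its tangent planes.
\end{proof}

The proof of \eqref{rate} uses fractional moments and size-biasing, two classical tools for cascades on trees \cite{KP}. We state the second in a form which will serve again in Section \ref{S6}. Let the vertices carry independent labels, identically distributed within each level. Let $\sP$ be the law of the labels along one branch, and $L_N$ the empirical measure determined by them.

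\begin{lem}\label{L:plant}
Let $\sR\ll\sP$ be a probability measure, and let $\bD_k$ be its density on the first $k$ levels. Let $\delta\ge0$, $x\in\R$, and let $\cG$ be an event on which
\[
\bD_k\le1+\delta M_k\quad(1\le k\le n),\qquad N\Phib[L_N]-\log\bD_n+\log M_n\ge x .
\]
Then $\PP(Z_N<e^x/2)\le4n\delta+8\,\sR(\cG^c)$.
\end{lem}

\begin{proof}
Let $\Sigma:=M_n^{-1}\sum_\alpha(\bD_n1_\cG)(\alpha)$. Then $Z_N\ge e^x\Sigma$ and $\E\Sigma=\sR(\cG)$. Suppose that the last common ancestor of $\alpha$ and $\alpha'$ has level $k$. Dropping the indicator at $\alpha'$ and integrating its remaining labels, we get
\[
\E\big[(\bD_n1_\cG)(\alpha)(\bD_n1_\cG)(\alpha')\big]\le\int_\cG\bD_k\,d\sR .
\]
This is at most $1$ if $k=0$, and at most $1+\delta M_k$ otherwise. Such pairs form a fraction at most $1/M_k$ of all pairs. Hence $\E\Sigma^2\le1+n\delta$ and $\E(\Sigma-1)^2\le n\delta+2\sR(\cG^c)$. Chebyshev's inequality finishes the proof.
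\end{proof}

For the rest of the section let $\eta:=a_0N^{-1/2}\log N$, with a numerical constant $a_0$ fixed below. By enlarging $C$, we may assume that $N$ is large. Note that $n\le\Theta N$.

\begin{proof}[Proof of the upper bound in \eqref{rate}]
Let $Z(\psi):=\sum_\alpha\exp\sum_i\psi(X_{\alpha,i})$. For a vertex $u$ of level $k$, let $Z_u$ be the part of this sum coming from the descendants of $u$. Conditionally on the labels up to level $k$,
\[
\big(\E_kZ_u^{m_{k+1}}\big)^{1/m_{k+1}}\le\exp\Big(\sum_iP_k(X_{u,i})+\sum_{j>k}\frac{\log b_j}{m_j}\Big).
\]
This is an equality for $k=n$. It passes from level $k$ to level $k-1$ by the subadditivity of $x^{m_k}$ and by Jensen's inequality, as $m_k\le m_{k+1}$. Hence $\E Z(\psi)^{m_1}\le e^{Nm_1\Pi(\psi,\mm)}$. Apply this to $\mm\vee\eta$, with $\mm$ optimal in \eqref{lin}. By \eqref{bounds} and Markov's inequality,
\begin{equation}\label{linup}
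\PP\big(\log Z(\psi)>Np(\psi)+CN\eta\big)\le e^{-N\eta^2}.
\end{equation}
A union bound also gives $\max_\alpha\int w\,dL_{N,\alpha}\le C$, except with probability $e^{-N}$.

For each $\alpha$, formula \eqref{maxmin} at $q=\int\varphi\,dL_{N,\alpha}$ provides $|\lambda|\le L$ with
\[
N\Phib[L_{N,\alpha}]\le NF-Np(\psi^\lambda)+\sum_i\psi^\lambda(X_{\alpha,i}).
\]
Fix an $L/N$-net of the ball $\{|\lambda|\le L\}$ with at most $(3N)^d$ points. Rounding $\lambda$ to the net changes $\psi^\lambda$ by at most $w/N$, and hence the right side by at most $C$. Thus
\[
Z_N\le e^{NF+C}\sum_{\lambda\in\text{net}}e^{-Np(\psi^\lambda)}Z(\psi^\lambda).
\]
By \eqref{linup}, $f_N\le F+C\eta$ with probability at least $1-N^{-2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{rate}]
We first make room in the entropy constraints. Put
\[
\hat\Gamma_k:=\max\big\{(\sqrt{\Gamma_k}-\eta)_+^2,\ N^{-13}\big\}\le\Gamma_k .
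\]
Let $q$ be a maximizer in \eqref{maxmin}. Let $(\lambda,\mm)$ solve the inner problem at this $q$ with $\hat\Gamma$ in place of $\Gamma$, and let $G=G^{\psi^\lambda,\mm}$. Put $\tilde\mm:=\mm\vee\eta$, with coordinates $\tilde\theta$.

If $\tilde\theta_k>0$, then $\theta_k>0$, so $\hat\Gamma_k=H_k(G)\le Km_k^2$ by \eqref{KKT} and \eqref{bounds}. In that case
\[
\Gamma_k-\hat\Gamma_k\le2\eta\,\hat\Gamma_k^{1/2}+\eta^2\le C\eta\,\tilde m_k .
\]
Moreover $\sum_k\tilde\theta_k\tilde m_k=\sum_k(1-\tilde m_k/\tilde m_{k+1})\le\log(1/\eta)$. Replacing $\hat\Gamma$ by $\Gamma$ therefore raises $\Pi(\psi^\lambda,\tilde\mm)$ by
\[
\Gamma_n-\hat\Gamma_n+\sum_k\tilde\theta_k(\Gamma_k-\hat\Gamma_k)\le C\eta\log N .
\]
Use $(\lambda,\tilde\mm)$ as a competitor in \eqref{maxmin}, and then apply \eqref{bounds} and \eqref{Fq} for $\hat\Gamma$. The result is
\begin{equation}\label{near}
F\le\Phib[G]+\Gamma_n-H_n(G)+C\eta\log N .
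\end{equation}

We shall apply Lemma \ref{L:plant} with $\sR=G^{\otimes N}$ and $\delta=N^{-3}$. We claim that
\begin{equation}\label{lik}
\sR(\bD_k>1+\delta M_k)\le CN^{-3}\qquad\text{for all }k.
\end{equation}
If $\hat\Gamma_k=N^{-13}$, Pinsker's inequality bounds the total variation distance between $\sR$ and $\sP$ on the first $k$ levels by $N^{-6}$. Hence $\sR(\bD_k>1+\delta)\le2N^{-6}/\delta$, as required.

Otherwise $\sqrt{\Gamma_k}>\eta$ and $\Gamma_k-H_k(G)\ge\eta\sqrt{\Gamma_k}$. Let $0<s\le1/\log N$. A comparison of second derivatives gives
\[
x^{1+s}-1-(1+s)(x-1)\le s(1+s)N^{2s}(x\log x-x+1),\qquad0\le x\le N^2.
\]
For $x>N^2$ the left side is at most $x^2/N$. So, with a numerical constant $c_0\ge1$,
\[
\sE D_k^{1+s}\le1+s(1+c_0s\log N)H_k(G)+K/N .
\]
By Markov's inequality,
\[
\sR(\bD_k>\delta M_k)\le(\delta M_k)^{-s}\big(\sE D_k^{1+s}\big)^N\le C\exp\big(-sN\eta\sqrt{\Gamma_k}+c_0s^2N\Gamma_k\log N\big).
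\]
The choices $s=\eta/(2c_0\sqrt{\Gamma_k}\log N)$ and $a_0^2=12c_0$ give \eqref{lik}.

Finally, \eqref{bounds} and the Cauchy--Schwarz inequality show that $e^w$ and $e^{|\log D_n|}$ have $G$-integrals at most $K$. By Bernstein's inequality,
\[
N\Phib[L_N]-\log\bD_n\ge N\big(\Phib[G]-H_n(G)-C\eta\big)
\]
outside an event of $\sR$-probability $Ce^{-cN\eta^2}$. Now \eqref{near}, \eqref{lik} and Lemma \ref{L:plant} give $f_N\ge F-C\eta\log N$ with probability at least $1-CN^{-2}$.
\end{proof}

\section{The Parisi equation: proofs of Proposition \ref{P} and Corollary \ref{C}}\label{S4}

From now on (G) is in force, and constants may depend on all the fixed data. The diffusion \eqref{diff} and the verification argument below are familiar from the SK model \cite{AC,JT}.

We first recall the regularity of \eqref{PDE}. For a step function $m$, the equation is solved by the Cole--Hopf transformation, and $\|\Psi_x\|_\infty\le\|\psi_q'\|_\infty$. With $T_s$ the heat semigroup,
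\[
\Psi(t)=T_{1-t}\psi_q+\frac12\int_t^1m(s)\,T_{s-t}\big(\Psi_x(s)^2\big)\,ds,\qquad\|\partial_xT_s\|_{\infty\to\infty}\le s^{-1/2}.
\]
Differentiate this identity and use Gronwall's inequality with the kernel $(s-t)^{-1/2}$. By induction, each $x$-derivative of positive order is bounded, uniformly in $(q,m)$. The same argument bounds the difference of such derivatives for two pairs by $C(|q-\tilde q|+\|m-\tilde m\|_{L^3})$, and gives uniqueness. The solution and these estimates thus extend to all $m\in\cM$.

By It\^o's formula, $d\Psi_x(t,X_t)=\Psi_{xx}(t,X_t)\,dW_t$. In particular $v$ is nondecreasing and Lipschitz.

\begin{proof}[Proof of Proposition \ref{P}]
Suppose that $\Gamma(t)\ge ct$. Take the pair \eqref{dpair} for $t_k=k/n$ and $\Gamma_k=\Gamma(t_k)$, and let $m$ equal $m_k$ on $[t_{k-1},t_k)$. Then $P_k=\Psi(t_k,x_1+\dots+x_k)$, and $D_k$ is the Girsanov density of $X$ on $[0,t_k]$. So $G$ is the law of the increments of $X$, and $H_k(G)=H(t_k)$. Hence \eqref{pair} holds, except that $H\le\Gamma$ is known only on the grid.

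If $m_1<1$, let $k$ be the first index with $\theta_k>0$. Then $ct_k\le H(t_k)\le\frac12m_1^2\|\psi_q'\|_\infty^2t_k$. Thus $m_1$ is bounded away from $0$ as $n\to\infty$. Also $q$ is bounded. By Helly's theorem, a subsequence of these pairs converges in $\R^d\times L^3$ to an element of $\R^d\times\cM$. Along it, $\sE\varphi(X_1)$ converges, $H$ converges uniformly, and the measures on $[0,1]$ with distribution functions $m$ converge weakly. Since $\Gamma-H$ is continuous and vanishes at $0$, the limit satisfies \eqref{pair}.

Now let $(q,m)$ be a Parisi pair for an arbitrary profile, and let $\tilde\Psi$ belong to another pair $(\tilde q,\tilde m)$. Apply It\^o's formula to $\tilde\Psi(t,X_t)$, complete the square and integrate by parts:
\begin{align*}
\cP(\tilde q,\tilde m)={}&\sE f(X_1)+\Gamma(1)-H(1)+\big[\Phi(\tilde q)+\nabla\Phi(\tilde q)\cdot(q-\tilde q)\big]\\
&+\int(\Gamma-H)\,d\Big(-\frac1{\tilde m}\Big)+\sE\int_0^1\frac{(m\Psi_x-\tilde m\tilde\Psi_x)^2(t,X_t)}{2\tilde m(t)}\,dt .
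\end{align*}
The bracket is at least $\Phi(q)$, and the two integrals are nonnegative. All three bounds are attained at $(\tilde q,\tilde m)=(q,m)$, so this pair is a minimizer.

At any other minimizer, $\nabla\Phi(\tilde q)=\nabla\Phi(q)$, and $\tilde m\tilde\Psi_x=m\Psi_x$ along $X$ for almost every $t$. Then $\tilde\Psi_x(t,X_t)$ and $\Psi_x(t,X_t)$ are martingales with the same terminal value. They coincide, and so $\tilde m=m$ almost everywhere on $\{v>0\}$.
\end{proof}

We record two consequences of \eqref{pair}. Integration by parts gives
\begin{equation}\label{slack}
\int_0^t\frac{d(\Gamma-H)}m=\frac{\Gamma(t)-H(t)}{m(t)}.
\end{equation}
Next, almost everywhere on $\{m'>0\}$ we have $\Gamma=H$, and therefore $\Gamma'=m^2v/2$. Hence
\begin{equation}\label{Alam}
\cA=\int_0^1\frac{\Lambda(v,m')}m\,dt,\qquad\Lambda(\sigma,p):=\mathsf a\,(\sigma/2)^{1/3}p^{2/3}.
\end{equation}
The number $\Lambda(\sigma,p)$ is the bottom of the Dirichlet spectrum of $-\frac\sigma2\partial_y^2+py$ on $(0,\infty)$.

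\begin{proof}[Proof of Corollary \ref{C}]
For the data \eqref{SK}, $\psi_q'(x)\to\beta/2$ as $x\to\infty$. The value $\Psi_x(t,x)$ is the mean of $\psi_q'(X_1)$ for the diffusion started at $(t,x)$, whose drift is bounded. So $\Psi_x(t,x)\to\beta/2$ as well. For $t>0$ the law of $X_t$ is equivalent to Lebesgue measure, and thus $v(t)>0$. Claim $i)$ now follows from Proposition \ref{P} and \eqref{Alam}.

Given $m$, the continuous map $q\mapsto\sE\varphi_{\rm SK}(X_1)$ of $[0,1]$ into itself has a fixed point. Taking $\Gamma:=H$ at this fixed point proves $ii)$.

For $iii)$, take the pair \eqref{dpair} with $n=1$ and $\Gamma_1=\Gamma(1)$. As $m$ is constant on $[0,1)$ and $v$ is nondecreasing, $H$ is convex. Hence $H(t)\le tH(1)\le\Gamma(t)$, and \eqref{pair} holds.
\end{proof}

\section{The Airy correction: proof of the upper bound in Theorem \ref{T2}}\label{S5}

Fix a Parisi pair $(q,m)$, and put
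\[
\kappa:=N^{1/3},\qquad c_q:=\Phi(q)-q\cdot\nabla\Phi(q).
\]
Label each vertex of level $k$ by the increments on $[t_{k-1},t_k]$ of a Brownian motion in $\R^N$. Every branch then carries a standard Brownian motion $B$ in $\R^N$, with law $\sP$, and $L_N$ can be identified with the empirical measure of the coordinates of $B_1$. Define
\[
\cE_t:=\sum_{i\le N}\Psi(t,B^i_t),\qquad g_t:=\big(\Psi_x(t,B_t^i)\big)_{i\le N},\qquad e_t:=g_t/|g_t|,
\]
with $e_t$ a fixed unit vector when $g_t=0$. By \eqref{PDE} and Taylor's formula,
\begin{equation}\label{energy}
d\cE=g\cdot dB-\tfrac m2|g|^2dt,\qquad0\le Nc_q+\cE_1-N\Phib[L_N]\le CN\Big|\int\varphi\,dL_N-q\Big|^2 .
\end{equation}
Put $\ell_t:=\int_0^tm\,d\cE$. Then $e^{\ell_t}$ is the density process of the law $\sQ$ of $N$ independent copies of $X$. Under $\sQ$ we have $dB=mg\,dt+dW$, and $W^e:=\int e\cdot dW$ is a real Brownian motion.

We soften the Airy potential. For $R\ge1$ let $V(y):=\min\{R,\,y_++Ry_-\}$ and
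\[
\Lambda_R(\sigma,p):=\inf\Big\{\int_\R\big(\tfrac\sigma2u'^2+pVu^2\big):\ u\in H^1(\R),\ \|u\|_2=1\Big\}.
\]
This function is continuous on $[0,\infty)^2$, is $R$-Lipschitz in $p$, and is at most $Rp$. Moreover $\Lambda_R\uparrow\Lambda$ as $R\to\infty$. Indeed, both vanish if $\sigma p=0$. If $\sigma p>0$, near minimizers are bounded in $H^1$ and tight in $L^2$, their limit points vanish on $(-\infty,0]$, and lower semicontinuity applies.

Fix $R$ and $\e>0$, and let $\rho:=\Lambda_R(v,m')\in L^1$. The distance of the energy from our barrier is
\[
U_t:=\e\kappa+N\Psi(0,0)+N\int_0^t\frac{d\Gamma}m-\kappa\int_0^t\frac\rho m\,ds-\cE_t .
\]
Define $\kappa Y_t$ by the same formula with $H$ in place of $\Gamma$. By \eqref{slack}, $U=\kappa Y$ holds $dm$-almost everywhere. Under $\sQ$,
\begin{equation}\label{Y}
dY=-\frac{|g|}\kappa\,dW^e-\frac\kappa2\,m\chi\,dt-\frac\rho m\,dt,\qquad\chi_t:=\frac{|g_t|^2-Nv(t)}{\kappa^2}.
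\end{equation}
On events of probability $e^{-c\kappa}$ the process $\chi$ can be of order one, so the second term cannot be discarded. However, it varies slowly on the time scale $1/\kappa$, and a constant drift does not lower the principal eigenvalue.

\begin{lem}\label{L:FK}
For every nonnegative $p\in L^1[0,1]$,
\[
\sup_{t\le1}\ \sE_\sQ\exp\Big(\kappa\int_0^t\big[\Lambda_R(v,p)-pV(Y)\big]ds\Big)\le e^{o(\kappa)} .
\]
\end{lem}

\begin{proof}
The integrand is $2R$-Lipschitz in $p$. By approximation in $L^1$, we may assume that $p$ is continuous.

\emph{Constant coefficients.} Let $b$ be a real Brownian motion. For constants $\sigma,\bar p\ge0$, $\vartheta,y\in\R$ and $A\ge1$, we claim that
\begin{equation}\label{frozen}
\sE\exp\Big(-\bar p\int_0^AV(y+\sqrt\sigma\,b_r+\vartheta r)\,dr\Big)\le Ae^{-(A-1)\Lambda_R(\sigma,\bar p)}+2e^{-A^2/2}.
\end{equation}
This is trivial for $\sigma=0$. For $\sigma>0$, the semigroup generated by $\frac\sigma2\partial^2+\vartheta\partial-\bar pV$ has $L^2$ norm at most $e^{-r\Lambda_R(\sigma,\bar p)}$ at time $r$, because $\vartheta\partial$ is antisymmetric. Discard the event $|b_A|>A^{3/2}$, which accounts for the last term, and drop the potential on $[0,1]$. The density at time $1$ has squared $L^2$ norm $(2\sqrt{\pi\sigma})^{-1}$, and the endpoint is confined to an interval of length $2\sqrt\sigma A^{3/2}$. The Cauchy--Schwarz inequality gives \eqref{frozen}.

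Take $A$ large. The right side of \eqref{frozen} is then at most $A^2e^{-A\Lambda_R(\sigma,\bar p)}$ for all $\bar p\le\|p\|_\infty$, whatever $\sigma$, $\vartheta$ and $y$ are.

\emph{Freezing the coefficients.} Let $s_j:=jA/\kappa$. On each block $[s_j,s_{j+1}]\subset[0,1]$ put
\[
Y^j_s:=Y_{s_j}-\sqrt{\kappa v(s_j)}\,(W^e_s-W^e_{s_j})-\frac\kappa2m(s_j)\chi_{s_j}(s-s_j),
\]
and let $d_j$ be the supremum of $|Y-Y^j|$ over the block. We claim that, for every $\delta>0$,
\begin{equation}\label{super}
\kappa^{-1}\log\sQ\Big(\sum_jd_j>\delta\kappa\Big)\to-\infty .
\end{equation}
The process $\sqrt\kappa\chi$ is $N^{-1/2}$ times a sum of $N$ independent copies of $\Psi_x(t,X_t)^2-v(t)$. It starts at $0$. Its increments are centered and sub-Gaussian with variance proxy $C|t-s|$, because $\Psi_x$ and $\Psi_{xx}$ are bounded. By chaining, its $\frac13$-H\"older norm has a Gaussian tail, uniformly in $N$. So the event $\Omega:=\{\|\chi\|_{C^{1/3}}\le\kappa^{1/6}\}$ fails with probability at most $Ce^{-c\kappa^{4/3}}$.

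On $\Omega$, since $m$ has total variation at most $1$, the drift terms in \eqref{Y} contribute to $\sum_jd_j$ at most
\[
\kappa\cdot\kappa^{1/6}(A/\kappa)^{1/3}+A\kappa^{1/6}+\int_0^1\frac\rho m\,ds=o(\kappa).
\]
The martingale error on block $j$ is $\sqrt\kappa\int(|g_s|/\sqrt N-\sqrt{v(s_j)})\,dW^e_s$. As $|g|^2/N=v+\chi/\kappa$, the integrand is bounded on $\Omega$ by a deterministic $\epsilon_N\to0$. Truncate it at $\pm\epsilon_N$, which changes nothing on $\Omega$. The resulting martingale has quadratic variation at most $A\epsilon_N^2$ on the block. Its maximal absolute value $d_j'$ thus satisfies $\sE_\sQ[e^{xd_j'}\mid\mathcal F_{s_j}]\le2$ for any fixed $x$ and large $N$. Hence $\sQ(\sum_jd_j'>\delta\kappa/2)\le2^{\kappa/A}e^{-x\delta\kappa/2}$. Since $x$ is arbitrary, \eqref{super} follows.

\emph{Conclusion.} The exponential in the statement is at most $e^{C\kappa}$, so the event in \eqref{super} is negligible. On its complement, since $V$ is bounded and $R$-Lipschitz,
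\[
\kappa\int_0^tpV(Y)\,ds\ge\sum_{j:\,s_{j+1}\le t}\kappa\,p(s_j)\int_{s_j}^{s_{j+1}}V(Y^j)\,ds-AR\|p\|_\infty\delta\kappa-o(\kappa).
\]
Condition successively on the $\mathcal F_{s_j}$ and apply \eqref{frozen} to each block. The sum $\sum_jA\Lambda_R(v(s_j),p(s_j))$ over these blocks equals $\kappa\int_0^t\Lambda_R(v,p)\,ds+o(\kappa)$. So the expectation in the statement is at most
\[
\exp\kappa\big(2A^{-1}\log A+AR\|p\|_\infty\delta+o(1)\big),
\]
uniformly in $t$. Let $\delta\to0$, and then $A\to\infty$.
\end{proof}

We can now prove the upper bound on $f_N$. Let $T:=\inf\{t:U_t=0\}\wedge1$, and put $M(t):=M_k$ for $t\in(t_{k-1},t_k]$. Evaluate $T$ and $U$ along every branch, and set
\[
\Sigma:=\sum_\alpha\frac{M(T^\alpha)}{M_n}\exp(-U^\alpha_{T^\alpha}).
\]
Then $\E\Sigma=\sE_\sQ[M(T)e^{-\ell_T-U_T}]$. Integration by parts gives
\[
N\Gamma(T)-\ell_T=m(T)U_T-m(0)\e\kappa-\int_{(0,T]}U\,dm+\kappa\int_0^T\rho\,ds .
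\]
On $[0,T]$ we have $U\ge0$. Thus $m(T)U_T\le U_T$ and $\int_{(0,T]}U\,dm\ge\kappa\int_0^Tm'V(Y)\,ds$. By \eqref{follow},
\[
\E\Sigma\le e^{-m(0)\e\kappa+o(\kappa)}\,\sE_\sQ\exp\Big(\kappa\int_0^T[\rho-m'V(Y)]\,ds\Big).
\]
Rounding $T$ down to a multiple of $1/\kappa$ costs a factor $e^{o(\kappa)}$, as $\rho\in L^1$ and $V\ge0$. Sum over the at most $\kappa+1$ possible values and use Lemma \ref{L:FK} with $p=m'$. This gives $\E\Sigma\le e^{-m(0)\e\kappa+o(\kappa)}$, so $\Sigma<1$ with probability tending to one.

If $T^\alpha<1$ for some $\alpha$, say $T^\alpha\in(t_{k-1},t_k]$, then the $M_n/M_k$ leaves with the same ancestor at level $k$ already contribute $1$ to $\Sigma$. On $\{\Sigma<1\}$ we therefore have $T^\alpha=1$ for all $\alpha$, and $\sum_\alpha e^{-U_1^\alpha}<1$. By \eqref{energy} this implies
\[
\log Z_N\le N\cP(q,m)-\kappa\int_0^1\frac{\Lambda_R(v,m')}m\,dt+\e\kappa .
\]
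Let $R\to\infty$ and $\e\to0$. By \eqref{Alam} and monotone convergence, this is the required upper bound. \qed

\section{The Airy correction: proof of the lower bound in Theorem \ref{T2}}\label{S6}

The lower bound rests on the fact that $B^e:=\int e\cdot dB$ is exactly a real Brownian motion under $\sP$. We shall change only the law of this process. Put
\begin{gather*}
y_t:=\kappa^2\int_0^tmv\,ds-\sqrt\kappa\int_0^t\sqrt v\,dB^e,\\
\bD^*_t:=\exp\Big(\int_0^tm\sqrt{Nv}\,dB^e-NH(t)\Big)=\exp\Big(NH(t)-\kappa\int_0^tm\,dy\Big),
\end{gather*}
and $\sP^*:=\bD_1^*\,\sP$. Under $\sP^*$, the process $y$ is a centered Gaussian martingale with variance $\kappa\int_0^tv$. Let $t_*:=\sup(\{0\}\cup\{t:v(t)=0\})$.

The next lemma says that confining $y$, at an entropy cost of order $\kappa$, has a negligible effect on the remaining degrees of freedom. The symbols $o_P$ and $O_P$ refer to $\sR$-probability.

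\begin{lem}\label{L:red}
Let $\sR=\sR_N$ be probability measures such that $d\sR/d\sP^*$ is a function of the path $y$. Suppose that $H(\sR\mid\sP^*)=O(\kappa)$ and $\sup_t|y_t|=o_P(\kappa)$. Then
\[
N\Phib[L_N]=N\big(\cP(q,m)-\Gamma(1)+H(1)\big)-\kappa y_1+o_P(\kappa).
\]
\end{lem}

\begin{proof}
We use F\"ollmer's theorem \cite{F}: under a law of finite entropy relative to Wiener measure, the path is a Brownian motion plus an adapted drift, and the entropy is half the expected squared $L^2$ norm of that drift. Apply it to the real $\sP^*$-Brownian motion which drives $y$ after time $t_*$. The density process of $\sR$ is a stochastic integral against this motion. By Girsanov's theorem, the extra drift of $B$ therefore points along $e$. So, under $\sR$,
\[
dB=\big(m\sqrt{Nv}+\sqrt\kappa\,u\big)e\,dt+dW,\qquad\sE_\sR\|u\|_2^2=O(1),\qquad u=0\text{ on }[0,t_*].
\]
Here $W$ is a Brownian motion in $\R^N$, $u$ is real, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. With $W^e=\int e\cdot dW$ we have $dy=-\kappa\sqrt v\,u\,dt-\sqrt{\kappa v}\,dW^e$. The assumption on $y$ thus gives
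\begin{equation}\label{osc}
\sup_t\Big|\int_0^t\sqrt v\,u\,ds\Big|=o_P(1).
\end{equation}

Let $\bar X$ consist of the $N$ independent copies of $X$ driven by $W$, and let $\bar g:=(\Psi_x(t,\bar X^i_t))_i$. Put
\[
\xi:=|g|-\sqrt{Nv},\quad\bar\xi:=|\bar g|-\sqrt{Nv},\quad\zeta:=\sup_t|B_t-\bar X_t|,\quad J:=\sup_t\Big|\int_0^tu\,e\,ds\Big| .
\]
Where $v>0$ we have $\bar\xi^2\le(|\bar g|^2-Nv)^2/(Nv)$, and $\bar\xi=0$ elsewhere. Hence $\sE_\sR\bar\xi_t^2\le\|\Psi_x\|_\infty^2$. Furthermore,
\begin{equation}\label{comp}
|\xi|\le|\bar\xi|+C|B-\bar X|,\qquad|\sqrt{Nv}\,e-\bar g|\le|\bar\xi|+C|B-\bar X| .
\end{equation}
Since $B-\bar X=\int m(\sqrt{Nv}\,e-\bar g)\,ds+\sqrt\kappa\int ue\,ds$, Gronwall's inequality yields
\begin{equation}\label{gron}
\zeta\le C\big(\|\bar\xi\|_2+\sqrt\kappa J\big).
\end{equation}

We show that $J=o_P(1)$. This is trivial if $t_*=1$, so let $t_*<1$. The crude bound $J\le\|u\|_2$, with \eqref{comp} and \eqref{gron}, shows that $|\sqrt v\,e-\bar g/\sqrt N|\to0$ in $L^2(\sR\otimes dt)$. Fix $t^\circ\in(t_*,1)$ and a uniform grid of $[t^\circ,1]$ with mesh $\iota$. Let $\hat e_s:=\bar g_{s'}/(\sqrt Nv(s'))$, where $s'$ is the last grid point before $s$. This step process is bounded in norm by $C/v(t^\circ)$. As $\sE_\sR|\bar g_s-\bar g_{s'}|^2=N(v(s)-v(s'))$, we get
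\[
\limsup_N\ \sE_\sR\int_{t^\circ}^1|e-\sqrt v\,\hat e|^2ds\le C(t^\circ)\,\iota .
\]
On the other hand,
\[
J\le\|u\|_2\Big(\sqrt{t^\circ-t_*}+\|e-\sqrt v\,\hat e\|_{L^2[t^\circ,1]}\Big)+C(t^\circ,\iota)\sup_t\Big|\int_0^t\sqrt v\,u\,ds\Big| .
\]
Use \eqref{osc}, and let $N\to\infty$, $\iota\to0$ and $t^\circ\downarrow t_*$, in this order. Thus $J=o_P(1)$. By \eqref{comp} and \eqref{gron}, both $\zeta$ and $\|\xi\|_2$ are $o_P(\sqrt\kappa)$.

Now substitute $|g|=\sqrt{Nv}+\xi$ in $d\cE=|g|\,dB^e-\frac m2|g|^2dt$. The two terms $\pm m\sqrt{Nv}\,\xi\,dt$ cancel, and we obtain the identity
\[
\cE_1=N\Psi(0,0)+N\int_0^1\frac{dH}m-\kappa y_1+\int_0^1\xi\,\big(\sqrt\kappa\,u\,dt+dW^e\big)-\frac12\int_0^1m\xi^2dt .
\]
The last two integrals are $o_P(\kappa)$. Since $q=\sE\varphi(X_1)$ and $\varphi$ is Lipschitz,
\[
N\Big|\int\varphi\,dL_N-q\Big|^2\le C\zeta^2+O_P(1)=o_P(\kappa).
\]
The lemma follows from \eqref{energy} and from \eqref{slack} at $t=1$.
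\end{proof}

We also need a one-dimensional estimate. It is a variant of the Brownian bounds in \cite[Section 2.1]{M}, and we prove it because $dm$ is an arbitrary measure here.

\begin{lem}\label{L:tube}
Let $t_*\le s<s'\le1$, and let $s_N\in[s,s')$ tend to $s$. Put $\sigma:=\int_s^{s'}v\,dt$ and $p:=dm((s,s'))$. Let $I,I'\subset(0,\infty)$ be compact intervals of positive length, and let $\eta>0$. Write $z_t:=x+y_t-y_{s_N}$. If $R$ is large enough, then for all large $N$ and all $x\in I$,
\[
\sE_{\sP^*}\Big[e^{-\kappa\int_{(s_N,s')}z\,dm};\ 0\le z\le R\text{ on }[s_N,s'],\ z_{s'}\in I'\Big]\ge e^{-\kappa(\Lambda(\sigma,p)+\eta)} .
\]
\end{lem}

\begin{proof}
In the clock $r=\kappa\sigma^{-1}\int_{s_N}^tv$, the process $z$ is a Brownian motion of variance $\sigma$ per unit time, run for a time $r_N=\kappa(1+o(1))$. Choose $R$ so that $I\cup I'\subset(0,R)$, and so that the principal Dirichlet eigenvalue $\lambda$ of $-\frac\sigma2\partial_z^2+pz$ on $(0,R)$ is less than $\Lambda(\sigma,p)+\eta$. Let $\mathsf h$ be the positive eigenfunction of unit $L^2$ norm.

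The heat kernel killed outside $(0,R)$ is, at time one, at least $c\sin(\pi x/R)\sin(\pi x'/R)$, and hence at least $c'\mathsf h(x)\mathsf h(x')$. We use this bound on the first and last unit of $r$-time. These correspond to $t$-intervals shrinking to $s$ and $s'$, whose $dm$-mass inside $(s,s')$ tends to zero. Writing $\mathcal I$ for the remaining time interval, the expectation is therefore at least
\[
e^{-o(\kappa)}\int_0^R\mathsf h(x')\,\sE_{x'}\Big[e^{-\kappa\int_{\mathcal I}z\,dm}\,\mathsf h(z_{\rm end});\ 0\le z\le R\Big]dx' .
\]
By the ground state transform, the integral equals
\[
e^{-\lambda(r_N-2)}\,\hat\sE\exp\Big(p\int_{\mathcal I}z\,dr-\kappa\int_{\mathcal I}z\,dm\Big),
\]
where under $\hat\sE$ the process $z$ is a stationary diffusion with marginal density $\mathsf h^2$. By stationarity, the exponent has mean $\big(p(r_N-2)-\kappa\,dm(\mathcal I)\big)\int z\,\mathsf h^2dz=o(\kappa)$. Jensen's inequality completes the proof.
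\end{proof}

We now construct the measure to which Lemma \ref{L:plant} will be applied. If $t_*=1$, then $H=0$, $y=0$ and $\cA=0$, and Lemmas \ref{L:red} and \ref{L:plant} with $\sR=\sP$ give the lower bound. So let $t_*<1$. Fix $\e>0$, and put $\delta:=m(0)\e/12$.

Take a partition $t_*=s_0<\dots<s_l=1$ whose interior points are not atoms of $dm$, and set
\[
\lambda_j:=\Lambda\Big(\int_{s_{j-1}}^{s_j}v\,dt,\ dm\big((s_{j-1},s_j)\big)\Big).
\]
As the mesh tends to zero, the average densities of $dm$ on the cells converge almost everywhere to $m'$. Their $2/3$ powers are bounded in $L^{3/2}$, hence uniformly integrable. Since $\Lambda$ is homogeneous of degree one, \eqref{Alam} gives $\sum_j\lambda_j/m(s_j-)\to\cA$. Also $\max_j\lambda_j\to0$. Fix a partition with
\[
\max_j\lambda_j\le\delta,\qquad\sum_j\frac{\lambda_j}{m(s_j-)}\le\cA+\e .
\]

We leave a short initial time interval untilted, which creates the room needed in Lemma \ref{L:plant}. Define $\tau=\tau_N$ by $\kappa^2\int_0^\tau mv\,dt=\e$. Then $\tau\downarrow t_*$ and
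\[
6\delta\kappa\le NH(\tau)\le\e\kappa/2 .
\]
Under $\sP$, the martingale part of $y$ on $[0,\tau]$ has variance $O(1/\kappa)$. Hence $\Omega_0:=\{|y_\tau-\e|\le\delta\}$ has $\sP$-probability tending to one.

Let $I_1:=(\tau,s_1)$, and $I_j:=(s_{j-1},s_j)$ for $j\ge2$. Define
\[
c_1:=\e-2\delta,\qquad c_{j+1}:=c_j+\frac{\lambda_j}{m(s_j-)},\qquad z:=y-c_j\ \text{ on }I_j,
\]
\[
\omega_j:=e^{-\kappa\int_{I_j}z\,dm}\ 1\big\{0\le z\le R\text{ on }I_j,\ \ y_{s_j}-c_{j+1}\in[\delta,3\delta]\big\}.
\]
Let $\bar\omega_j$ be the $\sP^*$-expectation of $\omega_j$ given the past at the left end of $I_j$. If $\Omega_0$ occurs and $\omega_1\cdots\omega_{j-1}>0$, then $z$ starts the interval $I_j$ in $[\delta,3\delta]$. In that case Lemma \ref{L:tube} gives $\bar\omega_j\ge e^{-\kappa(\lambda_j+\delta/l)}$, for a fixed large $R$ and all large $N$.

On $\Omega_0$ put $\Xi:=\prod_j\omega_j/\bar\omega_j$, understood as zero if some $\omega_j$ vanishes. Off $\Omega_0$ put $\Xi:=1$. Since $\sE_{\sP^*}[\Xi\mid\mathcal F_\tau]=1$, the formula
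\[
\frac{d\sR}{d\sP^*}:=\frac\Xi{\bD^*_\tau}
\]
defines a probability measure, which agrees with $\sP$ up to time $\tau$. Its density is a function of $y$. Moreover $H(\sR\mid\sP^*)\le\kappa(\sum_j\lambda_j+\delta)+NH(\tau)=O(\kappa)$, and $\sup_t|y_t|=O_P(1)$. So Lemma \ref{L:red} applies.

It remains to bound the density process $\bD_t$ of $\sR$ with respect to $\sP$. It equals $1$ for $t\le\tau$. For $t>\tau$,
\[
\log\bD_t=N\big(H(t)-H(\tau)\big)-\kappa\int_\tau^tm\,dy+\log\sE_{\sP^*}[\Xi\mid\mathcal F_t].
\]
Let $t\in I_j\cup\{s_j\}$. On $\Omega_0$, the following hold $\sR$-almost surely. First, since the weights force $z\ge0$,
\[
\kappa^{-1}\log\sE_{\sP^*}[\Xi\mid\mathcal F_t]\le\sum_{i\le j}\lambda_i+\delta-\int_{(\tau,t)}z\,dm .
\]
Second, integration by parts on each cell gives
\[
\int_\tau^tm\,dy=m(t-)(y_t-c_j)-m(\tau)(y_\tau-c_1)+\sum_{i<j}\lambda_i-\int_{(\tau,t)}z\,dm,
\]
and the first two terms add up to at least $-3\delta$. The integrals against $dm$ cancel in $\log\bD_t$, which leaves
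\begin{equation}\label{final}
\log\bD_t\le NH(t)-6\delta\kappa+(3\delta+\lambda_j+\delta)\kappa\le NH(t)-\delta\kappa .
\end{equation}

By $H\le\Gamma$ and \eqref{follow}, it follows that on $\Omega_0$, for large $N$,
\[
\bD_{t_k}\le1+e^{-\delta\kappa/2}M_k\qquad\text{for all }k\le n .
\]
On the same event, $y_1\le c_{l+1}+3\delta\le\cA+3\e$. By Lemma \ref{L:red}, \eqref{follow}, and \eqref{final} at $t=1$,
\[
N\Phib[L_N]-\log\bD_1+\log M_n\ge N\cP(q,m)-(\cA+4\e)\kappa
\]
with $\sR$-probability tending to one. Since $n=O(N)$, we have $ne^{-\delta\kappa/2}\to0$. Lemma \ref{L:plant} therefore gives
\[
\PP\big(\log Z_N\ge N\cP(q,m)-(\cA+4\e)\kappa-\log2\big)\to1 .
\]
As $\e$ is arbitrary and $\cP(q,m)=\min\cP$, this and Section \ref{S5} prove Theorem \ref{T2}. \qed

\end{document}
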